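\documentclass{llncs}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{mathrsfs}

\newcommand{\e}{{\epsilon}}
\newcommand{\VC}{{\mathrm{VC}}}
\newcommand{\VCna}{{\mathrm{VC}_{\mathrm{na}}}}
\newcommand{\VCtr}{{\mathrm{VC}_{\mathrm{tr}}}}
\newcommand{\er}{{\mathrm{er}}}
\newcommand{\CC}{{\mathscr C}}
\newcommand{\HH}{{\mathscr H}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\modd{\,{\mathrm{mod}}\,}

\begin{document}

\title{PAC learnability under non-atomic measures by measurable rules:
Vidyasagar's problem in ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Measurable learnability under non-atomic measures}
\institute{}
\maketitle

\begin{abstract}
Vidyasagar asked for a combinatorial description of the concept classes that are PAC learnable under all non-atomic measures. Pestov gave one under Martin's Axiom, using a learning rule obtained from a well-ordering. We show that his criterion fails for rules whose predictions depend measurably on the data, and we solve the problem for such rules in ZFC. A class of Borel sets is learnable by a Borel rule if and only if a new parameter, its non-atomic VC dimension $d$, is finite, and then $m$ examples give expected error at most $d/(m+1)$. For an image admissible Souslin class, $d$ is the largest length of a tuple shattered by concepts with respect to which it is in general position, in a sense supplied by effective descriptive set theory. Proper learnability turns out to be strictly stronger, and we characterize it separately. We also answer two questions of Pestov: we describe the Souslin classes that are uniform Glivenko--Cantelli for non-atomic measures, and we show that his conjecture on cores of finite VC dimension is independent of ZFC.
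\end{abstract}

\section{Introduction}

Under mild measurability hypotheses, the Vapnik--Chervonenkis dimension of a concept class $\CC$ decides both whether $\CC$ is distribution-free PAC learnable and whether it is a uniform Glivenko--Cantelli class \cite{VC,BEHW}. Vidyasagar \cite[Problem 12.8]{V} asked what takes the place of this dimension if the underlying distribution is known to have no atoms.

Pestov \cite{P10,P13} answered with the parameter $\VC(\CC\modd\omega_1)$. It is the supremum of those $n$ for which there are uncountable sets $A_1,\ldots,A_n$ such that every way of giving each $A_i$ a constant label is realized by a concept. He proved that under Martin's Axiom (MA) a class is learnable under non-atomic measures exactly when this parameter is finite. His rule returns the first consistent concept in a well-ordering of $\CC$. Once the target and the distribution are fixed, its error is a measurable function of the sample. Its prediction, however, need not be a measurable function of the labelled sample and the test point.

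This distinction changes the answer. Let $\CC$ consist of the graphs of all real polynomials. Two graphs meet in a finite set, so $\VC(\CC\modd\omega_1)=1$, and under MA the class is learnable in Pestov's sense. Yet $m$ points on the graph of a random polynomial of high degree do not allow one to recognize a further point. We will see that no universally measurable rule, at any sample size, has worst-case error below $1/2$ on this class. So for the rules used in statistics a different parameter is needed.

To find it, restate the classical definition. The inequality $\VC(\CC)<n$ says that some function $g\colon\Omega^n\to\{0,1\}^n$ assigns to each tuple $x$ a labelling which no concept produces. We will require $g$ to be measurable, and allow it to be wrong on a small set depending on the concept. A {\em box} is a product of $n$ uncountable Borel subsets of $\Omega$, and a subset of $\Omega^n$ is {\em thin} if it contains no box. Write $C(x)\in\{0,1\}^n$ for the labelling of $x\in\Omega^n$ by $C$.

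\begin{definition}
A map $g\colon\Omega^n\to\{0,1\}^n$ is a {\em veto of order $n$} for $\CC$ if the set $\{x\colon g(x)=C(x)\}$ is thin for every $C\in\CC$. The {\em non-atomic VC dimension} $\VCna(\CC)$ is the least $d\geq0$ such that $\CC$ has a Borel veto of order $d+1$, or $\infty$ if there is no such $d$.
\end{definition}

For a measurably parametrized class $\CC=\{C_t\}$, this dimension is witnessed by finitely many points and concepts, as the classical one is. Call a tuple $x$ {\em free over} $t$ if it lies in no thin set that is effectively Borel ($\Delta^1_1$) in $t$ and a fixed code for the class. For each $t$ only countably many thin sets are excluded. The notion is analogous to algebraic independence over a field of definition. Say that $x\in\Omega^n$ is {\em freely shattered} if for every $y\in\{0,1\}^n$ there is $t$ such that $C_t(x)=y$ and $x$ is free over $t$.

In the following theorem a rule may return hypotheses outside $\CC$. The {\em tame} rules, defined in Section \ref{s:setting}, include the Borel rules and those obtained by measurable selection from analytic sets.

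\begin{theorem}
\label{th:main}
Let $\CC$ be a class of Borel subsets of an uncountable standard Borel space. The following are equivalent, where learning is understood under the family of all non-atomic measures.
\begin{enumerate}
\item $\CC$ is PAC learnable by a Borel rule.
\item For some $m\geq1$ and $\eta>0$, a Borel rule has worst-case expected error at most $1/2-\eta$ on samples of size $m$.
\item $d=\VCna(\CC)$ is finite.
\item A Borel rule has worst-case expected error $O(1/m)$.
\item $\CC$ is agnostically PAC learnable by a Borel rule.
\end{enumerate}
In (2) one necessarily has $d\leq m(m+1)/(4\eta)$, and in (4) the error can be made at most $d/(m+1)$. When $\CC$ is image admissible Souslin, two more conditions join the list:
\begin{enumerate}
\item[6.] $\CC$ is PAC learnable by a tame rule.
\item[7.] The lengths of freely shattered tuples are bounded.
\end{enumerate}
In that case the supremum of these lengths equals $\VCna(\CC)$.
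\end{theorem}

No axioms beyond ZFC are used. The quadratic gap between the two quantitative bounds cannot be closed (Example \ref{ex:birthday}). The hardest step is to show that a single freely shattered tuple defeats every tame rule, including rules defined from parameters over which the tuple is not free. This is done by a fusion argument in the Gandy--Harrington topology.

Three further results complete the picture. First, Vidyasagar and Pestov consider {\em proper} rules, which take values in $\CC$. Under non-atomic measures this is a real restriction (Example \ref{ex:blom}), and Theorem \ref{th:proper} identifies what must be added to Pestov's condition to obtain a proper measurable rule. Second, Pestov \cite{P10} asked for a shattering dimension that describes the uniform Glivenko--Cantelli property for non-atomic measures. Theorem \ref{th:gc} provides one for Souslin classes. Third, he asked whether learnable classes are exactly those which agree, up to null sets, with a ``core'' of finite VC dimension. By Theorem \ref{th:core}, this is true under the Continuum Hypothesis (CH) and false if $2^{\aleph_0}>\aleph_\omega$.

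Several of our tools have precedents. Functions naming a forbidden pattern were combined with the one-inclusion algorithm of \cite{HLW} by Bousquet et al.\ \cite{BHMHY}. Computable functions of this kind characterize computable improper learning \cite{S,DKRS}. In those works the pattern is avoided everywhere, or almost surely for one distribution. Here one function has to serve all non-atomic distributions. The fusion argument follows the method of \cite{HMS,HKL}. For arbitrary families of distributions, Lechner and Ben-David \cite{LB} ruled out finitary characterizations of learnability. The role of set-theoretic axioms in distribution-free learning is studied in \cite{P11,CFR}.

After fixing the setting, we relate thin sets to non-atomic measures and prove that finiteness of $\VCna$ is necessary and sufficient. We then treat Souslin classes and assemble the proof of Theorem \ref{th:main}. The remaining sections deal with proper rules, Pestov's two questions, and examples.

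\section{The setting}
\label{s:setting}

The domain $\Omega$ is an uncountable standard Borel space. All our notions are invariant under Borel isomorphisms, so in general arguments we take $\Omega=2^\N$. A concept class $\CC$ is a non-empty family of Borel subsets of $\Omega$, and $P_{na}$ denotes the set of non-atomic Borel probability measures on $\Omega$. Every uncountable Borel set contains a Cantor set, and so carries a member of $P_{na}$. We write $[n]=\{1,\ldots,n\}$. For $x\in\Omega^n$ and $I=(i_1,\ldots,i_k)\in[n]^k$ we put $x_I=(x_{i_1},\ldots,x_{i_k})$.

A subset $A$ of a standard Borel space $X$ is {\em tame} if it is universally measurable and $f^{-1}(A)$ has the Baire property for every Borel map $f$ from a Polish space to $X$. Analytic sets are tame \cite{K}. We thus have three {\em kinds} of measurability: Borel, tame and universal. Each defines a sigma-algebra and is preserved by Borel preimages. A map to a finite set is of a given kind if its fibres are.

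A {\em rule} $\LL$ assigns a set $\LL(\sigma)\subseteq\Omega$ to each labelled sample $\sigma\in\Omega^m\times\{0,1\}^m$, $m\geq0$. It is of a given kind if the set $\{(\sigma,z)\colon z\in\LL(\sigma)\}$ is of that kind for every $m$. It is {\em proper} if its values belong to $\CC$. The worst-case expected error of a universally measurable rule is
\[
\er_m(\LL)=\sup_{C\in\CC}\ \sup_{\mu\in P_{na}}\ \mu^{\otimes(m+1)}
\bigl\{(x,z)\in\Omega^m\times\Omega\colon z\in\LL(x,C(x))\bigtriangleup C\bigr\}.
\]
The rule is {\em PAC} if $\er_m(\LL)\to0$. By Markov's inequality this agrees with the usual $(\e,\delta)$ definition. The rule is {\em agnostically PAC} if, for each $\e>0$, the probability that its misclassification rate exceeds the infimum of the rates of the members of $\CC$ by more than $\e$ tends to zero, uniformly over all distributions on $\Omega\times\{0,1\}$ with non-atomic first marginal.

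A class is {\em image admissible Souslin} \cite{D}, briefly {\em Souslin}, if it has a jointly measurable parametrization by a Souslin space. Every such space is a measurable image of $T=2^\N$. So we may write $\CC=\{C_t\colon t\in T\}$ with $\{(t,z)\colon z\in C_t\}$ Borel.

We use three facts from learning theory.
\begin{itemize}
\item[(L1)] If $W\subseteq\{0,1\}^n$ has VC dimension at most $d$, then the graph joining the elements of $W$ at Hamming distance one has an orientation with all out-degrees at most $d$ \cite{HLW}.
\item[(L2)] If $\CC$ is Souslin (for instance countable) and the set of $(d+1)$-tuples shattered by $\CC$ is $\mu^{\otimes(d+1)}$-null, then the empirical measure $\mu_m$ satisfies
\[
\mu^{\otimes m}\Bigl\{\sup_{C\in\CC}\abs{\mu_m(C)-\mu(C)}>\e\Bigr\}\leq 8(m+1)^d e^{-m\e^2/32}.
\]
This is the Vapnik--Chervonenkis inequality in terms of the expected number of traces \cite[Ch.~12]{DGL}, together with Sauer's lemma.
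\item[(L3)] If $\CC$ is countable and $\VC(\CC\modd\omega_1)\leq d$, then $\CC$ has VC dimension at most $d$ outside some countable set \cite{P10}. This result does not use MA.
\end{itemize}

\section{Thin sets and non-atomic measures}

The first lemma goes back to Eggleston and Mycielski \cite{E,M}. We give a proof because its scheme will be used again. The {\em double} of $F\subseteq\Omega^N$ is the set of all $(z_j^0,z_j^1)_{j\leq N}\in\Omega^{2N}$ with $\prod_j\{z_j^0,z_j^1\}\subseteq F$. A {\em $k$-array} is a family $z=(z_{i,r})$ of points indexed by $i\in[n]$ and $r\in\{0,1\}^k$. Its {\em transversals} are the tuples $(z_{1,r_1},\ldots,z_{n,r_n})$. We regard the double of a set of $k$-arrays as a set of $(k+1)$-arrays, the index $(i,r)$ being replaced by $(i,r0)$ and $(i,r1)$.

\begin{lemma}
\label{l:thin}
A universally measurable set $E\subseteq\Omega^n$ is thin if and only if it is null for $\mu_1\otimes\cdots\otimes\mu_n$ whenever $\mu_1,\ldots,\mu_n\in P_{na}$. Consequently, a countable union of universally measurable thin sets is thin, and a universally measurable map from a box to a finite set is constant on some box inside it.
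\end{lemma}

\begin{proof}
Every box carries such a product measure, which gives one direction. For the other, let $F_0\subseteq E$ be closed and of positive measure, and put $U_{i,\emptyset}=\Omega$. We construct closed sets $F_k$ of $k$-arrays, of positive measure when the entries $z_{i,r}$ are independent with laws $\mu_i$, and clopen sets $U_{i,r}$ with $F_k\subseteq\prod U_{i,r}$.

By the Cauchy--Schwarz inequality, doubling one coordinate of a set of measure $\gamma$ gives a set of measure at least $\gamma^2$. Hence the double of $F_k$ has positive measure. Diagonals are null, so we can choose disjoint clopen sets $U_{i,r0},U_{i,r1}\subseteq U_{i,r}$ of diameter at most $2^{-k-1}$ whose product meets this double in a set $F_{k+1}$ of positive measure.

The sets $P_i=\bigcap_k\bigcup_{r\in\{0,1\}^k}U_{i,r}$ are Cantor sets. All transversals of elements of $F_k$ lie in $F_0$, and every point of $\prod P_i$ is a limit of such transversals. Thus $\prod P_i\subseteq F_0$. \qed
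\end{proof}

The next lemma turns a bound on an average into a bound that holds for all tuples outside a thin set.

\begin{lemma}
\label{l:transfer}
Let $E\subseteq\Omega^k$ be universally measurable, with $\mu^{\otimes k}(E)\leq\e$ for all $\mu\in P_{na}$. For $n\geq k$ and $x\in\Omega^n$, let $e(x)$ be the proportion of injective $I\in[n]^k$ for which $x_I\in E$. Then the set
\[
\Bigl\{x\in\Omega^n\colon\Bigl(1-\frac{k(k-1)}{2n}\Bigr)e(x)>\e\Bigr\}
\]
is thin.
\end{lemma}

\begin{proof}
Otherwise, by Lemma \ref{l:thin}, it contains a box $\prod P_i$ on which the set $\mathcal I$ of injective $I$ with $x_I\in E$ does not depend on $x$. Then $P_{i_1}\times\cdots\times P_{i_k}\subseteq E$ for every $I\in\mathcal I$. Choose $\mu_i\in P_{na}$ carried by $P_i$, and let $\mu=\frac1n\sum\mu_i$. For $x$ in the box,
\[
\mu^{\otimes k}(E)\geq\frac{\abs{\mathcal I}}{n^k}
=e(x)\prod_{j<k}\Bigl(1-\frac jn\Bigr)
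\geq e(x)\Bigl(1-\frac{k(k-1)}{2n}\Bigr)>\e,
\]
a contradiction. \qed
\end{proof}

\section{Finiteness of the non-atomic VC dimension is necessary and sufficient}

\begin{theorem}
\label{th:necessary}
Let $\LL$ be a rule of one of the three kinds, with $\er_m(\LL)\leq1/2-\eta$ for some $m\geq1$ and $\eta>0$. Then for every $n>m(m+1)/(4\eta)$ the class $\CC$ has a veto of order $n$ of the same kind.
\end{theorem}

\begin{proof}
As $\eta\leq1/2$, we have $n\geq m+1$. For $x\in\Omega^n$ and $y\in\{0,1\}^n$, let $e(x,y)$ be the proportion of injective tuples $(I,i)\in[n]^m\times[n]$ for which the label given to $x_i$ by $\LL(x_I,y_I)$ differs from $y_i$. That label does not depend on $y_i$, so the average of $e(x,y)$ over $y$ is $1/2$. Let $g(x)$ be the lexicographically first $y$ with $e(x,y)\geq1/2$. The fibres of $g$ are Boolean combinations of Borel preimages of the set defining $\LL$, so $g$ is of the same kind as $\LL$.

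Fix $C\in\CC$. Apply Lemma \ref{l:transfer} with $k=m+1$ and $\e=1/2-\eta$ to the set of $(x,z)$ with $z\in\LL(x,C(x))\bigtriangleup C$. The function $e(x)$ of that lemma is $e(x,C(x))$. If $g(x)=C(x)$, then
\[
\Bigl(1-\frac{m(m+1)}{2n}\Bigr)e(x,C(x))>\frac{1-2\eta}{2}=\e.
\]
So the set of such $x$ is thin. \qed
\end{proof}

\begin{theorem}
\label{th:sufficient}
If $\CC$ has a veto $g$ of order $d+1$ of one of the three kinds, then it has a rule $\LL$ of the same kind with $\er_m(\LL)\leq d/(m+1)$ for all $m$.
\end{theorem}

\begin{proof}
For finite $S\subseteq\Omega$, let $W(S)$ consist of those labellings of $S$ which induce on no injective tuple $x\in S^{d+1}$ the pattern $g(x)$. Then $W(S)$ has VC dimension at most $d$. Enumerating $S$ in increasing order identifies $W(S)$ with a subset of $\{0,1\}^{\abs S}$. For each such subset fix an orientation as in (L1).

Given a labelled sample and a test point $z$, all $m+1$ points being distinct, let $S$ be the set of these points. The labels of the sample have two extensions to $S$. If exactly one lies in $W(S)$, predict its value at $z$. If both do, predict the value of the one at the head of the edge joining them. In all other cases predict $0$. The prediction is determined by the labels, the order of the points and finitely many values of $g$. Hence the rule is of the same kind as $g$.

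Let $C\in\CC$ and $\mu\in P_{na}$, and draw $m+1$ independent points. Almost surely they are distinct and, by Lemma \ref{l:thin}, their labelling by $C$ belongs to $W(S)$. If the rule errs at one of the points when trained on the others, then the corresponding edge is directed away from this labelling. So at most $d$ of the points produce an error. By exchangeability, the last one does with probability at most $d/(m+1)$. \qed
\end{proof}

\section{The Souslin case}

Let $\CC=\{C_t\colon t\in T\}$ be Souslin. Fix a real $a$ such that $\{(t,z)\colon z\in C_t\}$ is $\Delta^1_1(a)$. All effective notions are relative to $a$, which we omit from the notation. Thus $x\in\Omega^n$ is free over $t$ if it belongs to no thin $\Delta^1_1(t)$ subset of $\Omega^n$.

We need the following standard facts \cite{HMS,HKL,G}.
\begin{itemize}
\item[(D1)] {\em Reflection.} Suppose that a property of sets is $\Pi^1_1$ on $\Sigma^1_1$, that is, for every $\Sigma^1_1$ set $A$ the set of $v$ whose section $A_v$ has the property is $\Pi^1_1$. Then every $\Sigma^1_1(t)$ set with the property is contained in a $\Delta^1_1(t)$ set with the property.
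\item[(D2)] {\em Coding.} There are a $\Pi^1_1$ set $D\subseteq T\times\N$, and subsets $P$ and $Q$ of $T\times\N\times\Omega^n$ which are $\Pi^1_1$ and $\Sigma^1_1$ respectively, such that $P_{t,j}=Q_{t,j}$ for $(t,j)\in D$. For each $t$, these sections are exactly the $\Delta^1_1(t)$ subsets of $\Omega^n$.
\item[(D3)] {\em The Gandy--Harrington topology.} For a finite power $X$ of $2^\N$, let $X^*$ be the set of $x\in X$ with $\omega_1^{a,x}=\omega_1^a$. This set is $\Sigma^1_1$ and meets every non-empty $\Sigma^1_1$ subset of $X$. The $\Sigma^1_1$ subsets of $X^*$ form a base of a Polish topology finer than the usual one.
\end{itemize}
Coordinate projections map starred spaces into starred spaces. They preserve $\Sigma^1_1$ sets under images and preimages, so they are continuous and open for these topologies.

\begin{lemma}
\label{l:free}
For every $n\geq1$ the following hold.
\begin{enumerate}
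\item For each $t$, the $n$-tuples that are not free over $t$ form a thin Borel set.
\item A $\Sigma^1_1(t)$ set containing a tuple free over $t$ contains a box.
\item The set of $(t,x)\in T\times\Omega^n$ with $x$ free over $t$ is $\Sigma^1_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are countably many $\Delta^1_1(t)$ sets, so (1) follows from Lemma \ref{l:thin}.

We next check that thinness is $\Pi^1_1$ on $\Sigma^1_1$. Write $(v,x)\in A$ as $\exists w\in\N^\N\ (v,x,w)\in F$, with $F$ effectively closed. We claim that $A_v$ contains a box if and only if there are continuous injections $\phi_1,\ldots,\phi_n\colon2^\N\to\Omega$ and a continuous map $\psi\colon(2^\N)^n\to\N^\N$ such that
\begin{equation}
\label{eq:witness}
(v,\phi_1(u_1),\ldots,\phi_n(u_n),\psi(u))\in F\quad\mbox{for all }u\in(2^\N)^n.
\end{equation}
Sufficiency is clear. Conversely, put a product of non-atomic measures on a box in $A_v$. The Jankov--von Neumann theorem \cite[18.1]{K} gives a measurable choice of a witness $w$ for each $x$ in the box. By Lusin's theorem this choice is continuous on a compact set of positive measure. By Lemma \ref{l:thin} that set contains a product of Cantor sets, which proves the claim.

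The maps $\phi_i$ and $\psi$ are coded by reals. Injectivity is an arithmetical condition on the codes, by compactness. So is (\ref{eq:witness}), which need only be checked on a countable dense set. Thus ``$A_v$ contains a box'' is a $\Sigma^1_1$ condition on $v$.

Now (2) follows from (D1). Finally, $x$ is not free over $t$ if and only if there is $j$ such that $(t,j)\in D$, the set $Q_{t,j}$ is thin, and $x\in P_{t,j}$. This is a $\Pi^1_1$ condition, which gives (3). \qed
\end{proof}

\begin{theorem}
\label{th:dichotomy}
For a Souslin class $\CC$ and $n\geq1$, the following are equivalent.
\begin{enumerate}
\item $\CC$ has a Borel veto of order $n$.
\item $\CC$ has a tame veto of order $n$.
\item No $n$-tuple is freely shattered.
\end{enumerate}
\end{theorem}

\begin{proof}
For $y\in\{0,1\}^n$, let $S_y$ be the set of $x\in\Omega^n$ which are free over some $t$ with $C_t(x)=y$. By Lemma \ref{l:free}(3) it is $\Sigma^1_1$. The freely shattered tuples form the set $S=\bigcap_yS_y$.

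(3)$\Rightarrow$(1). If $S$ is empty, Novikov's separation theorem \cite[28.5]{K} gives Borel sets $B_y\supseteq S_y$ with empty intersection. Let $g(x)$ be the first $y$ with $x\notin B_y$. If $g(x)=C_t(x)$, then $x$ is not free over $t$. By Lemma \ref{l:free}(1), $g$ is a veto.

(1)$\Rightarrow$(2) is immediate.

(2)$\Rightarrow$(3). Suppose that $S\neq\emptyset$, and let $g\colon\Omega^n\to\{0,1\}^n$ be tame. We will find a concept that agrees with $g$ on a box. Unless stated otherwise, topological terms refer to the topologies of (D3).

The set $S\cap(\Omega^n)^*$ is non-empty and open, and $g$ is Baire measurable on it. Hence there are $y\in\{0,1\}^n$, a non-empty $\Sigma^1_1$ set $U\subseteq S\cap(\Omega^n)^*$, and dense open subsets $D_k$ of $U$, such that $g=y$ on $\bigcap_kD_k$. Put
\[
W=\{(t,x)\in(T\times\Omega^n)^*\colon x\in U,\ C_t(x)=y,\ x\mbox{ is free over }t\}.
\]
This set is $\Sigma^1_1$. It is non-empty by (D3), since $U\subseteq S_y$. The projection to $x$ is continuous and open, so each $W_k=\{(t,x)\in W\colon x\in D_k\}$ is open and dense in $W$. It suffices to find one $t$ and a box whose product with $\{t\}$ lies in $\bigcap_kW_k$.

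Fix a complete metric on $(T\times\Omega^n)^*$. Let $X_k$ be the space of pairs $(t,z)$, where $t\in T$ and $z$ is a $k$-array. For $s=(s_1,\ldots,s_n)\in(\{0,1\}^k)^n$ put
\[
\pi_s(t,z)=(t,z_{1,s_1},\ldots,z_{n,s_n}).
\]
For $k>0$, let $s^-$ result from deleting the last digit of each $s_i$. We construct non-empty $\Sigma^1_1$ sets $G_k\subseteq X_k^*$ with the following properties.
\begin{itemize}
\item[(a)] If $(t,z)\in G_k$, then $z$, as a tuple of length $n2^k$, is free over $t$.
\item[(b)] Each $\pi_s(G_k)$ has diameter at most $2^{-k}$. Its closure lies in $W_k$ and, if $k>0$, in $\pi_{s^-}(G_{k-1})$.
\item[(c)] There are pairwise disjoint sets $U_{i,r}\subseteq\Omega$, for $i\in[n]$ and $r\in\{0,1\}^k$, clopen in the usual topology, such that $z_{i,r}\in U_{i,r}$ for all $(t,z)\in G_k$.
\end{itemize}

At stage $k$ we first define a set $G$. For $k=0$ let $G=W$. For $k>0$ let $G$ consist of all $(t,z)\in X_k^*$ such that $z$ is free over $t$ and belongs to the double of the section $(G_{k-1})_t$. This is a finite conjunction of $\Sigma^1_1$ conditions.

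To see that $G\neq\emptyset$ when $k>0$, take $t$ with $(G_{k-1})_t\neq\emptyset$. By (a) and Lemma \ref{l:free}(2), this section contains a box. Its double then contains a box as well, and by Lemma \ref{l:free}(1) it contains an array free over $t$. So the conditions defining $G$ can be met in $X_k$, and by (D3) they can be met in $X_k^*$. Note that $\pi_s(G)\subseteq\pi_{s^-}(G_{k-1})\subseteq W$.

We now shrink $G$ finitely many times. The entries of a free tuple are distinct, because diagonals are thin. So by prescribing sufficiently long initial segments of the entries, we obtain a non-empty $\Sigma^1_1$ subset satisfying (c). Then treat each $s$ in turn. The image of the current set under $\pi_s$ is a non-empty open subset of $W$, and so it meets $W_k$. Choose a non-empty $\Sigma^1_1$ set of diameter at most $2^{-k}$ whose closure lies in this intersection, and intersect the current set with its preimage. The set $G_k$ left at the end satisfies (a)--(c).

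For $u\in(2^\N)^n$, let $u|k$ be the tuple of initial segments of length $k$. By (b) and completeness, $\bigcap_k\pi_{u|k}(G_k)$ consists of one point $\Phi(u)$. The map $\Phi$ is continuous and takes values in $\bigcap_kW_k$. Pick $(t_k,z^k)\in G_k$ for each $k$. Then $\pi_{u|k}(t_k,z^k)$ converges to $\Phi(u)$, also in the usual topology. Its first coordinate does not depend on $u$, and its $i$th point depends only on $u_i$. Therefore
\[
\Phi(u)=(t,\phi_1(u_1),\ldots,\phi_n(u_n))
\]
for a single $t$ and continuous maps $\phi_i$. These maps are injective by (c). On the box $\prod_i\phi_i(2^\N)$ we have $g(x)=y=C_t(x)$, so $g$ is not a veto. \qed
\end{proof}

It follows that the existence of a freely shattered $n$-tuple does not depend on the parametrization or on $a$. It is also a $\Sigma^1_1$ statement about a code for the class. Hence $\VCna(\CC)$ has the same value in all transitive models of ZFC containing that code, and cannot be changed by forcing MA or CH.

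\section{The proof of the main theorem}

(1)$\Rightarrow$(2) is immediate. Theorem \ref{th:necessary} gives (2)$\Rightarrow$(3) and the bound on $d$. Theorem \ref{th:sufficient} gives (3)$\Rightarrow$(4) and the bound on the error.

For (4)$\Rightarrow$(5) we use the reduction of Hopkins, Kane, Lovett and Mahajan \cite{HKLM}. Given $n$ examples, let $m=\lfloor\sqrt n\rfloor$. Apply the rule $\LL$ from (4) to the first $m$ points with each of their $2^m$ labellings. Among the resulting hypotheses, return the first with the fewest mistakes on the other $n-m$ examples. This rule is Borel.

Fix a distribution with marginal $\mu\in P_{na}$, and a concept $C$ whose misclassification rate is within $\e$ of the infimum. One of the labellings is the one by $C$. The corresponding hypothesis differs from $C$ on a set of measure at most $\e$, except with probability $\er_m(\LL)/\e$. By Hoeffding's inequality, all $2^m$ empirical rates are within $\e$ of the true ones, except with probability $2^{m+1}e^{-2\e^2(n-m)}$. Outside these two events the excess error is at most $4\e$. Both bounds tend to zero and are independent of the distribution. The implication (5)$\Rightarrow$(1) is immediate.

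Now let $\CC$ be Souslin. A veto of order $n$ gives one of order $n+1$ by appending a constant label. So, by Theorem \ref{th:dichotomy}, a freely shattered $n$-tuple exists exactly when $n\leq\VCna(\CC)$. This proves the last assertion and (3)$\Leftrightarrow$(7). Finally, (1)$\Rightarrow$(6) is immediate, and (6)$\Rightarrow$(3) follows from Theorems \ref{th:necessary} and \ref{th:dichotomy}. \qed

\section{Proper rules}

Pestov's condition controls every countable subclass. What a proper measurable rule needs in addition is that boundedly many examples should point to a suitable countable subclass. The condition below is a version, modulo thin sets, of the approximate sample compression of \cite{DMY}.

\begin{theorem}
\label{th:proper}
Fix one of the three kinds of measurability. A class $\CC$ has a proper PAC rule of this kind if and only if both of the following hold.
\begin{enumerate}
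\item $\VC(\CC\modd\omega_1)<\infty$.
\item For every $\e>0$ there are $m,n_0$ and proper rules $\rho_1,\rho_2,\ldots$ of this kind with the following property. Let $n\geq n_0$ and $C\in\CC$. For all $x\in\Omega^n$ outside a thin set, there are $j$ and an injective $I\in[n]^m$ such that $\rho_j(x_I,C(x_I))$ disagrees with $C$ on at most $\e n$ entries of $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\LL$ be a proper PAC rule. By Theorem \ref{th:necessary} there is a universally measurable veto $g$ of some order $n$. Suppose that $n$ uncountable sets are shattered in Pestov's sense. Enlarge them to atoms of the algebra generated by the $2^n$ concepts involved, so that they form a box. By Lemma \ref{l:thin}, $g$ is constant on a box inside it, and some concept agrees with $g$ there. This is impossible, so
\begin{equation}
\label{eq:pestov}
\VC(\CC\modd\omega_1)<n\quad\mbox{if $\CC$ has a universally measurable veto of order $n$.}
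\end{equation}
This proves (1). For (2), choose $m\geq1$ with $\er_m(\LL)\leq\e/4$, and let every $\rho_j$ be $\LL$. Let $n\geq\max\{m(m+1),2m/\e\}$. By Lemma \ref{l:transfer}, outside a thin set the proportion of injective $(I,i)$ for which $\LL(x_I,C(x_I))$ errs at $x_i$ is at most $\e/2$. Then some $I$ gives at most $m+\e n/2\leq\e n$ errors on $x$.

Conversely, assume (1) and (2), let $d=\VC(\CC\modd\omega_1)$, and fix $\e$. On a sample of size $n\geq\max\{n_0,2m\}$, return $\rho_j(x_I,y_I)$ for the first pair $(j,I)$ that makes at most $\e n$ mistakes. If there is no such pair, return a fixed concept. This is a proper rule of the given kind. By Lemma \ref{l:thin}, a suitable pair almost surely exists.

Fix $I$ and condition on $x_I$. The concepts $\rho_j(x_I,C(x_I))$ form a countable subclass of $\CC$. By (L3), this subclass has VC dimension at most $d$ outside a countable set, and so does the class of their symmetric differences with $C$. Apply (L2) to the other $n-m$ points, and sum over $I$. Except with probability
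\[
8n^m(n+1)^de^{-(n-m)\e^2/32},
\]
the concept returned has error at most $\e n/(n-m)+\e\leq3\e$. So the worst-case expected error is at most $4\e$ for all large $n$. Letting $\e$ decrease to zero sufficiently slowly with $n$ gives a single PAC rule. \qed
\end{proof}

\begin{example}[Learnable, but not properly]
\label{ex:blom}
The idea comes from Blom's key distribution scheme \cite{B}. Let $\Omega=\R\times\R[v]$. To each symmetric polynomial $f\in\R[u,v]$ assign the concept
\[
C_f=\{(u,f(u,\cdot))\colon u\in\R\}.
\]
These concepts form a Souslin class. If the sample has no positive example, predict $0$. Otherwise let $(u_1,p_1)$ be the first one, and predict $1$ at $(u,p)$ exactly when $p(u_1)=p_1(u)$. By the symmetry of $f$, this is correct on $C_f$. At a point $(u,p)\notin C_f$ it is wrong only if $u_1$ is a root of the non-zero polynomial $p-f(u,\cdot)$. That leaves finitely many possibilities for $(u_1,p_1)$, so it has probability zero. With $q=\mu(C_f)$, this Borel rule has expected error $q(1-q)^m\leq1/(m+1)$.

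Now let $\LL$ be proper and universally measurable, and fix $m$. Draw $f$ from a non-degenerate Gaussian measure on the symmetric polynomials of degree at most $m$ in each variable. Independently draw $u_0,\ldots,u_m$ uniformly from $[0,1]$. Train on the points of $C_f$ above $u_1,\ldots,u_m$, and test at the point above $u_0$. Fix distinct $u_i$ and put $w(u)=\prod_{i=1}^m(u-u_i)$. Along each line $f+\lambda w(u)w(v)$, $\lambda\in\R$, the sample is constant and the test point is an injective function of $\lambda$. The concept returned has only one point above $u_0$, so the prediction is correct for at most one $\lambda$. By Fubini's theorem it is wrong almost surely. Thus $\er_m(\LL)=1$ for every $m$.
\end{example}

\section{Uniform Glivenko--Cantelli classes and cores}

A class is {\em uniform Glivenko--Cantelli} for $P_{na}$ if $\sup_{C}\abs{\mu_m(C)-\mu(C)}$ tends to zero in probability, uniformly over $\mu\in P_{na}$. Define the {\em transversal VC dimension} $\VCtr(\CC)$ as the supremum of those $n$ for which there is a box in $\Omega^n$ all of whose tuples are shattered by $\CC$. Here the shattering concepts may vary with the tuple, as in Talagrand's criterion for a single measure \cite{T}.

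\begin{theorem}
\label{th:gc}
A Souslin class $\CC$ is uniform Glivenko--Cantelli for $P_{na}$ if and only if $\VCtr(\CC)<\infty$. Moreover,
\[
\VC(\CC\modd\omega_1)\leq\VCna(\CC)\leq\VCtr(\CC)\leq\VC(\CC).
\]
\end{theorem}

\begin{proof}
The shattered $n$-tuples form a $\Sigma^1_1$ set. If $\VCtr(\CC)=d$, then for $n=d+1$ this set is thin. By Lemma \ref{l:thin}, the bound (L2) holds for every $\mu\in P_{na}$.

Conversely, suppose that all tuples of a box $\prod_{i\leq n}P_i$ are shattered, where $n\geq4m^2$. Let $\mu$ be the average of non-atomic measures $\nu_i$ carried by the $P_i$. Generate $2m$ points by first drawing indices $i$ and then drawing from $\nu_i$. With probability at least $1/2$ the indices are distinct. The points are then shattered, so some concept contains the first $m$ of them and none of the rest. On one of the two halves, its empirical measure differs from its measure by at least $1/2$. Hence a sample of size $m$ has a deviation of at least $1/2$ with probability at least $1/4$. If $\VCtr(\CC)=\infty$, this applies to every $m$.

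The first inequality follows from (\ref{eq:pestov}), and the last is clear. For the middle one, a freely shattered tuple belongs to the $\Sigma^1_1$ set of shattered tuples, which therefore contains a box by Lemma \ref{l:free}(2). \qed
\end{proof}

A {\em core} of $\CC$ is a class $\HH$ of Borel sets with $\VC(\HH)<\infty$ such that each $C\in\CC$ differs from some $H\in\HH$ by a set that is null for all of $P_{na}$. Such a difference is Borel, hence countable. The conjecture in \cite{P10} is that a class is learnable under $P_{na}$, in the sense of that paper, if and only if it has a core.

\begin{theorem}
\label{th:core}
The conjecture is independent of ZFC. More precisely:
\begin{enumerate}
\item Under CH, every class with $\VC(\CC\modd\omega_1)=d<\infty$ has a core of VC dimension at most $d+1$, and the conjecture holds.
\item There is a Souslin class which is uniform Glivenko--Cantelli for $P_{na}$ and has a proper Borel PAC rule, but has no Souslin core. If $2^{\aleph_0}>\aleph_\omega$, it has no core at all.
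\end{enumerate}
\end{theorem}

\begin{proof}
(1) Write $\CC=\{C_\alpha\colon\alpha<\omega_1\}$. Let $N_\alpha$ be the union of the countable members of the Boolean algebra generated by $\{C_\beta\colon\beta\leq\alpha\}$. These sets are countable and increase with $\alpha$. Put $H_\alpha=C_\alpha\setminus N_\alpha$.

Suppose that the $H_\alpha$ shatter a set $A$ of $d+2$ points. For $z\in A$ let $r(z)$ be the least $\alpha$ with $z\in N_\alpha$, or $\omega_1$ if there is none, and let $z_0$ minimize $r$. Choose $2^{d+1}$ indices $\beta$ such that the sets $H_\beta$ all contain $z_0$ and shatter $A\setminus\{z_0\}$. The largest of them, $\alpha$, is less than $r(z_0)$, so $A\cap N_\alpha=\emptyset$. Hence $H_\beta$ and $C_\beta$ agree on $A$ for these indices. Moreover, in the finite algebra generated by these $C_\beta$, the atoms meeting $A$ are uncountable. The $d+1$ atoms through the points of $A\setminus\{z_0\}$ are shattered by $\CC$, a contradiction.

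In the other direction, a core $\HH$ gives $\VC(\CC\modd\omega_1)\leq\VC(\HH)$: from each shattered uncountable set, pick a point avoiding the finitely many countable differences involved. Since CH implies MA, the main theorem of \cite{P10} now yields the conjecture.

(2) For $n\geq1$, let $X_n$ be Euclidean space of dimension $K=2^n$, with axes indexed by the subsets $F\subseteq[n]$. Let $\Omega$ be the disjoint union of the spaces $X_n\times[n]$. The concepts are the sets $\ell\times F$, where $\ell\subseteq X_n$ is a line parallel to the axis $F$. This class is Souslin.

Two points $(p,i)$ and $(p',i')$ with $p\neq p'$ lie in at most one concept. So the first two points of a shattered triple have the same $p$, and $\VCtr(\CC)\leq2$. Consider the rule that returns the concept through the first two positive examples when they lie in exactly one concept, and $\emptyset$ otherwise. It is proper and Borel. Almost surely it errs only if the test point is positive and at most one example is, so its expected error is at most $2/(m+1)$.

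Suppose that $\HH$ is a core, and take $n>\VC(\HH)$. Let $A_F$ be the set of $p\in X_n$ such that no member of $\HH$ has trace $\{p\}\times F$ on $\{p\}\times[n]$. The $K$ sets $A_F$ cover $X_n$. Each $A_F$ meets every line $\ell$ parallel to the axis $F$ in a countable set, because some member of $\HH$ differs from $\ell\times F$ by a countable set. If $\HH$ is Souslin, the $A_F$ are coanalytic, hence Lebesgue null by Fubini's theorem. This is absurd.

If $2^{\aleph_0}>\aleph_\omega$, no such cover exists at all, by an argument of Kuratowski \cite{Ku} (compare \cite{BHMSY}). Number the axes $1,\ldots,K$ and choose $Y_j\subseteq\R$ of cardinality $\aleph_j$. Select $p_K,\ldots,p_1$ in this order. At step $j$, at most $\aleph_{j-1}$ numbers occur as the $j$th coordinate of a point of $A_j$ in
\[
Y_1\times\cdots\times Y_{j-1}\times\R\times\{p_{j+1}\}\times\cdots\times\{p_K\}.
\]
Take $p_j\in Y_j$ different from all of them. Then $(p_1,\ldots,p_K)$ lies in no $A_j$. \qed
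\end{proof}

\section{Two more examples}

\begin{example}[Graphs of polynomials]
\label{ex:poly}
Let $\CC$ be the class from the Introduction, and let $g\colon(\R^2)^n\to\{0,1\}^n$ be universally measurable. Some fibre $g^{-1}(y)$ has positive Lebesgue measure. Let $p$ range over polynomials of degree less than $n$, and $u\in\R^n$ over tuples with distinct entries. The map
\[
(p,u)\mapsto\bigl((u_i,\ p(u_i)+1-y_i)\bigr)_{i\leq n}
\]
is a diffeomorphism onto a set of full measure. By Fubini's theorem, for some $p$ the set of $u$ sent into $g^{-1}(y)$ has positive measure. By Lemma \ref{l:thin} it contains a box. The image of this box is a box on which both $g$ and the graph of $p$ give the labelling $y$. So $g$ is not a veto. By Theorem \ref{th:necessary}, every universally measurable rule has $\er_m(\LL)\geq1/2$ for all $m\geq1$.
\end{example}

\begin{example}[The quadratic gap]
\label{ex:birthday}
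The unions of $d$ fixed disjoint uncountable Borel sets form a class with $\VCna=d$. By the classical lower bound, error $1/4$ requires a number of examples proportional to $d$. We show that for other classes the order $\sqrt d$ is enough.

Let $R$ be the compact ring $\mathbb F_2[[Z]]$ and $\Omega=[n]\times R\times R$. For $b=\sum b_kZ^k$ put $b^{(i)}=\sum_kb_{nk+i}Z^k$ and
\[
C_b=\{(i,u,b^{(i)}+ub)\colon i\in[n],\ u\in R\}.
\]
Fix $u_1,\ldots,u_n$. The coefficient of $Z^k$ in $b^{(i)}+u_ib$ is $b_{nk+i}$ plus a function of $b_0,\ldots,b_k$. So the continuous additive map $b\mapsto(b^{(i)}+u_ib)_{i\leq n}$ is onto $R^n$, and it preserves Haar measure. The Fubini argument of Example \ref{ex:poly}, applied to tuples whose $i$th point has first coordinate $i$, gives $\VCna\geq n$.

On the other hand, $R$ has no zero divisors, so two distinct positive examples with the same first coordinate determine $b$. Return $\emptyset$ until this happens, and $C_b$ afterwards. For a fixed target and measure, the expected error is non-increasing in $m$. Its sum over all $m$ is the expected number of positive examples seen up to the first repetition of a first coordinate, which is $O(\sqrt n)$ by the birthday bound. Hence $\er_m=O(\sqrt n/m)$.
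\end{example}

\section{Conclusion}

For a Souslin class under non-atomic measures, each of the following properties implies the next.
\begin{enumerate}
\item $\VC(\CC)$ is finite.
\item $\CC$ is uniform Glivenko--Cantelli, that is, $\VCtr(\CC)$ is finite.
\item $\CC$ is learnable by a proper tame rule.
\item $\CC$ is learnable by a Borel rule, that is, $\VCna(\CC)$ is finite.
\item $\VC(\CC\modd\omega_1)$ is finite.
\end{enumerate}
For (2)$\Rightarrow$(3), choose a consistent parameter by the Jankov--von Neumann theorem. None of the four implications can be reversed. The counterexamples are, in order, the class of Theorem \ref{th:core}(2), the finite and cofinite sets considered in \cite{P10}, Example \ref{ex:blom} and Example \ref{ex:poly}. Uniform convergence, proper learning and improper learning coincide in the distribution-free theory, but they separate once atoms are excluded.

Two questions remain. Theorems \ref{th:necessary} and \ref{th:sufficient} characterize learnability by universally measurable rules through universally measurable vetoes. Our passage to Borel vetoes uses the Baire property. Can a Souslin class be learnable by a universally measurable rule and by no Borel rule?

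The criterion for proper rules involves a scale $\e$, and we have no counterpart of free shattering for it. Is there one, and is every properly learnable class properly learnable at a polynomial rate?

\end{document}
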